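# Locally Adaptive Federated Learning with Any Number of Local Steps: Tight Rates for FedSPS

Claude

*Autonomous unpublished manuscript*

## Abstract

FedSPS is a federated method in which every client chooses its own stochastic Polyak stepsize. Its convergence theorem, due to Mukherjee, Loizou and Stich, requires the stepsizes to be divided by a factor $c\ge 2\tau^2$, where $\tau$ is the number of local steps. We prove the theorem for every $c\ge 1/2$ and every $\tau$. This improves both the iteration complexity and the error floor by a factor of order $\tau^2$, and the threshold $1/2$ is sharp. We also bound the global objective at the averaged server model, and give matching lower bounds for these guarantees. Finally, we study the last server model. For smooth convex interpolating losses, its worst-case error after $R$ rounds decays as $R^{-\Theta(1/K)}$, where $K$ is the ratio of the largest to the smallest possible stepsize. Thus local adaptivity can make the final model polynomially slower than the averaged one.

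## 1 Introduction

In federated learning, clients train a common model by taking local gradient steps and periodically averaging the results. FedAvg [4] gives all clients the same stepsize. Mukherjee, Loizou and Stich [1] introduced FedSPS, in which each client instead computes a stochastic Polyak stepsize (SPS) [2] from its own loss and gradient. These stepsizes need no smoothness constant and no coordination.

The main result of [1], its Theorem 3, controls client drift by requiring the SPS scaling constant to satisfy $c\ge2\tau^2$. The guaranteed progress per round therefore decreases when clients do more local work. The experiments in [1] use $c=1/2$, and its authors point out this mismatch. They also note that their convex bound evaluates each client's loss at that client's own iterate, whereas the object of interest is the server model. This leaves two questions:

> *(a) Does FedSPS converge with a constant $c$ for every $\tau$, and at what rate? (b) How good are the averaged and the final server models?*

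**Contributions.** We keep the algorithm and the assumptions of [1].

- We prove both parts of its main theorem for all $c\ge1/2$, with bounds independent of $\tau$ (Theorem 2).
- We bound the global suboptimality of the averaged server model for every stepsize cap, with a floor that vanishes as the cap tends to zero (Theorem 4(a)).
- We give matching lower bounds for these rates and floors, and show that FedSPS can cycle when $c<1/2$ (Theorem 5).
- Under interpolation, we prove that the last server model converges at rate $R^{-1/(65K)}$ for every $\tau$ (Theorem 4(b)). We show that the exponent is optimal up to an absolute constant (Theorem 6). These two results contain most of the technical work.

The table compares the guarantees for a cap $\gamma_b\ge1/L$, each at its smallest admissible $c$. Absolute prefactors are omitted, and the notation is defined in Sections 2–4.

| Criterion | From [1, Theorem 3] | This paper |
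|---|---|---|
| Local losses | $\tau^2L\,(D^2/T+\gamma_b\sigma_f^2)$ | $L\,(D^2/T+\gamma_b\sigma_f^2)$ |
| Squared distance, $\mu>0$ | $\frac{\tau^2L}{\mu}\big[(1-\frac{\mu}{8\tau^2L})^TD^2+\gamma_b\sigma_f^2\big]$ | $(1-\frac\mu L)^TD^2+\frac L\mu\gamma_b\sigma_f^2$ |
| Averaged server model | $\tau^3L\,(D^2/T+\gamma_b\sigma_f^2)$ | $\tau L\,(D^2/T+\gamma_b\sigma_f^2)$ |
| Last server model, $\mu=\sigma_f=0$ | no rate | $LD^2R^{-1/(65L\gamma_b)}$ |

### 1.1 Additional related work

**Polyak stepsizes.** The basic one-step inequality for SPS is from Loizou et al. [2]. To reach $c=1/2$ we also use cocoercivity, as Barré et al. [8] do for deterministic Polyak steps. The bias of SPS without interpolation is studied in [9, 10], and tight deterministic rates are given in [11].

**Federated optimization.** For FedAvg with a common constant stepsize under interpolation, Qin et al. [3] prove a tight $O(1/R)$ rate for an averaged model. We borrow their idea of tracking each client's distance to the optimum and counting the consensus error as progress. Other adaptive methods use local smoothness estimates [6] or a shared AdaGrad stepsize [7]. For FedSPS itself we know of no improvement on [1], which is still the guarantee reported in [7].

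**Last iterates.** We use earlier iterates as comparators, following Shamir and Zhang [12]. For smooth SGD, such arguments gave exponents that depend on the stepsize [13, 14]. Schliserman and Koren [15] later obtained $\tilde O(1/T)$ under interpolation for every constant stepsize below $2/L$. Theorem 6 shows that no such improvement is possible for FedSPS. For a single worker, Schaipp et al. [16] bound the last SPS iterate by a trajectory-dependent stability index, and Zamani and Glineur [17] determine the last-iterate rate of the nonsmooth Polyak method.

## 2 Problem setup

There are $n$ clients, and the goal is to solve
$$
f^\star:=\min_{x\in\mathbb R^d}\Big[f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big],\qquad f_i(x):=\mathbb E_{\xi\sim\mathcal D_i}F_i(x,\xi).
$$
The distributions $\mathcal D_i$ are arbitrary. Client $i$ knows a lower bound $\ell_i^\star\le\inf_{x,\xi}F_i(x,\xi)$. We fix a minimizer $x^\star$ and a starting point $x_0$, and write $D:=\|x_0-x^\star\|$.

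## 3 Locally adaptive federated optimization

### 3.1 Background

**FedSPS [1].** All clients start at $x_0$. At iteration $t$, client $i$ draws a fresh sample $\xi_t^i\sim\mathcal D_i$, computes $g_t^i=\nabla F_i(x_t^i,\xi_t^i)$, and moves to $x_t^i-\gamma_t^ig_t^i$, where
$$
\gamma_t^i=\min\Big\{\frac{F_i(x_t^i,\xi_t^i)-\ell_i^\star}{c\,\|g_t^i\|^2},\ \gamma_b\Big\}.
$$
We set $\gamma_t^i=\gamma_b$ if $g_t^i=0$. After every $\tau$ steps, all local models are replaced by their average.

We run $R$ rounds, so there are $T=R\tau$ iterations. The server model after $r$ rounds is $w_r$, with $w_0=x_0$. The averaged server model is $\hat w_R:=\frac1R\sum_{r<R}w_r$.

### 3.2 Motivation

Clients can drift far apart while all of them approach the solution.

**Example 1 (Suppressing drift can be costly).** Let $f_1(x)=\frac L2x_1^2$ and $f_2(x)=\frac L2x_2^2$ on $\mathbb R^2$, with $\ell_i^\star=0$ and $\gamma_b\ge1/L$. For $c=1/2$, the two clients finish round $r$ at distance $\|w_r\|$ from each other, yet $w_{r+1}=w_r/2$. For $c=2\tau^2$ they stay close, but $\|w_{r+1}\|\ge(1-\frac1{8\tau})\|w_r\|$.

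## 4 Convergence analysis of FedSPS

### 4.1 Assumptions on the objective function and noise

**Assumption 1 (Smoothness).** Every $F_i(\cdot,\xi)$ has an $L$-Lipschitz gradient, with $L>0$.

**Assumption 2 (Convexity).** Every $F_i(\cdot,\xi)$ is $\mu$-strongly convex for some $\mu\ge0$. The case $\mu=0$ is ordinary convexity.

**Noise and range of adaptivity.** As in [1], noise and heterogeneity are measured by $\sigma_f^2:=f^\star-\frac1n\sum_i\ell_i^\star<\infty$. *Interpolation* means $\sigma_f=0$. Define
$$
\alpha:=\min\Big\{\frac1{2cL},\gamma_b\Big\},\qquad K:=\frac{\gamma_b}\alpha=\max\{1,\,2cL\gamma_b\}.
$$
All stepsizes lie in $[\alpha,\gamma_b]$. When $K=1$, FedSPS is FedAvg.

### 4.2 Convergence for any number of local steps

The convex criterion of [1] is
$$
\mathcal L_T:=\frac1{nT}\sum_{t<T}\sum_{i=1}^n\mathbb E[f_i(x_t^i)-\ell_i^\star].
$$
All upper bounds are proved in Appendix B.

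**Theorem 2 (Convergence of FedSPS).** *Let Assumptions 1 and 2 hold. For all $c\ge1/2$, $\gamma_b>0$ and $\tau\ge1$:*

**(a) Convex case:**
$$
\mathcal L_T\le\frac{D^2}{\alpha T}+4K\sigma_f^2 .
$$

**(b) Strongly convex case ($\mu>0$):**
$$
\mathbb E\|w_R-x^\star\|^2\le(1-\mu\alpha)^TD^2+\frac{2K\sigma_f^2}\mu .
$$

**Comparison with [1] and [2].** Theorem 3 of [1] gives (a) with twice the first term, assuming $c\ge2\tau^2$. It gives (b) with the first term multiplied by $1/(\mu\alpha)$, assuming $c\ge4\tau^2$. Both statements follow from Theorem 2. For $\gamma_b\ge1/L$, the quantities $1/\alpha$ and $K$ are proportional to $c$, so taking $c=1/2$ gains a factor of order $\tau^2$ in both. Part (b) now coincides with the single-worker bound [2, Theorem 3.1].

**• (Special case I) Interpolation with different local geometries.** Each client contributes according to its own condition number.

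**Corollary 3.** *Let $\sigma_f=0$ and $c\ge1/2$. Suppose the losses of client $i$ are $L_i$-smooth and $\mu_i$-strongly convex, with $\mu_i\ge0$. Put $\alpha_i=\min\{1/(2cL_i),\gamma_b\}$. Then*
$$
\mathbb E\|w_R-x^\star\|^2\le\Big(\frac1n\sum_{i=1}^n(1-\mu_i\alpha_i)^\tau\Big)^RD^2 .
$$

### 4.3 Convergence of the server models

**Theorem 4 (Global objective).** *Let Assumptions 1 and 2 hold. For all $c\ge1/2$, $\gamma_b>0$ and $\tau\ge1$:*

**(a) Averaged server model:**
$$
\mathbb Ef(\hat w_R)-f^\star\le\Big(\frac2\alpha+4\tau L\Big)\frac{D^2}T+24(c+\tau)L\gamma_b\sigma_f^2 .
$$

**(b) Last server model:**
$$
\mathbb Ef(w_R)-f^\star\le2\Big(L+\frac1{\tau\gamma_b}\Big)\big(D^2+5\gamma_bT\sigma_f^2\big)\,R^{-1/(65K)} .
$$

Under interpolation, (b) is a polynomial rate whose exponent depends on neither $\tau$ nor $n$. To obtain this independence, the proof compares each client with one of its own earlier local iterates.

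**• (Special case II) Exact convergence without knowing $L$.** Take $c=1/2$ and $\gamma_b=\gamma_0/(\tau\sqrt R)$ for any $\gamma_0>0$. Part (a) gives, for every $R$,
$$
\mathbb Ef(\hat w_R)-f^\star\le\frac{6LD^2}R+\frac{2D^2/\gamma_0+36\gamma_0L\sigma_f^2}{\sqrt R}.
$$

## 5 Lower bounds for FedSPS

All instances below satisfy Assumptions 1 and 2, and use the exact lower bounds $\ell_i^\star=0$. Proofs are in Appendices C and D.

**Theorem 5 (Tightness).** *Fix $L,\gamma_b>0$, $\tau\ge1$ and, in (a)–(c), $c\ge1/2$. Each inequality below holds for some instance. That instance has $\sigma_f=0<D$ in the first inequality of each pair, and $\sigma_f>0$ in the second.*

**(a) Local losses:**
$$
\mathcal L_T\ge\frac{D^2}8\min\Big\{L,\frac1{\alpha T}\Big\};\qquad\liminf_{R\to\infty}\mathcal L_T\ge\frac{K\sigma_f^2}4 .
$$

**(b) Strongly convex case.** *For $0<\mu\le L$, with $14\le K\le L/\mu$ in the second inequality,*
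$$
\mathbb E\|w_R-x^\star\|^2\ge(1-6\mu\alpha)_+^{2T}D^2;\qquad\liminf_{R\to\infty}\mathbb E\|w_R-x^\star\|^2\ge\frac{K\sigma_f^2}{98\mu}.
$$

**(c) Averaged server model.** *With two deterministic clients,*
$$
f(\hat w_R)-f^\star\ge\frac{D^2}{32}\min\Big\{L,\frac{1/\alpha+\tau L}T\Big\};\qquad f(\hat w_R)-f^\star\ge\frac{(c+\tau)L\gamma_b\sigma_f^2}{100}.
$$
*The second inequality assumes $(c+\tau)L\gamma_b\ge10$ and $T\ge11(c+\tau)$, and holds with $D=0$.*

**(d) Threshold.** *If $0<c<1/2$ and $L\gamma_b\ge\max\{2,1/(1-2c)\}$, there is an interpolating instance on which FedSPS alternates forever between two suboptimal points.*

These bounds apply to every $c$. In particular, the slowdown caused by choosing $c=2\tau^2$ is real.

**Theorem 6 (The last-iterate exponent).** *There is an absolute constant $C$ with the following property. Suppose $c\ge1/2$, $L$ and $\gamma_b$ satisfy $K\ge C$, and let $\tau=1$. Then there are $n=n(K)$ and $\kappa=\kappa(c,K)>0$ such that, for every $R\ge1$, some convex interpolating instance with $n$ deterministic clients and $D>0$ satisfies*
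$$
f(w_R)-f^\star\ge\kappa\,LD^2\,R^{-C/K}.
$$

On these same instances, the averaged model converges at rate $O(1/R)$. So does the last iterate of FedAvg with stepsize $1/L$, which here is gradient descent.

In the construction, the clients take turns carrying almost all of the loss. During its turn, a client has a large gradient component that a twin client cancels at the server. This component keeps its Polyak stepsize small. The other clients have small losses and larger stepsizes, and they steer the server model. As a result, the global loss can repeatedly double while the distance to $x^\star$ shrinks by only a factor $1-O(1/K)$ per doubling.

**Remark 7 (Scope).** Theorem 6 shows that the exponent in Theorem 4(b), which is uniform in $\tau$, has the optimal order. We do not prove this separately for each $\tau>1$, and the dimension of the instance may grow with $R$. The $\sigma_f^2$ term of Theorem 4(b) grows with $R$, and we do not claim that it is tight. For caps so small that FedSPS is FedAvg with $\tau L\gamma_b\ll1$, dedicated FedAvg analyses can give a smaller floor than Theorem 4(a).

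## 6 Conclusion

FedSPS converges with the value $c=1/2$ used in practice, for any number of local steps, and the resulting rates have matching lower bounds. The choice of output matters. Under interpolation, the averaged server model keeps its $1/R$ rate however large the cap is. The worst-case exponent of the last model is inversely proportional to the range of stepsizes.

# Appendix

Appendix A collects general inequalities. Appendix B proves the upper bounds. Appendices C and D prove Theorems 5 and 6.

## A Technical preliminaries

**Lemma 8.** *If $\phi\ge0$ is convex and $L$-smooth, then for all $x,y$,*
$$
\|\nabla\phi(x)\|^2\le2L\phi(x),\qquad\phi(x)\le2\phi(y)+L\|x-y\|^2. \tag{1}
$$

*Proof.* The first bound follows from $0\le\phi(x-\nabla\phi(x)/L)\le\phi(x)-\|\nabla\phi(x)\|^2/(2L)$. Smoothness and Young's inequality give $\phi(x)\le\phi(y)+\|\nabla\phi(y)\|^2/(2L)+L\|x-y\|^2$, which yields the second. ∎

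**Lemma 9 (Smooth convex extension; [18, Theorem 4]).** *Given finitely many triples $(z_j,g_j,H_j)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$, there is a convex $L$-smooth function with value $H_j$ and gradient $g_j$ at every $z_j$ if and only if*
$$
H_l-H_j-\langle g_j,z_l-z_j\rangle\ge\frac1{2L}\|g_l-g_j\|^2\quad\text{for all }j,l. \tag{2}
$$

**Lemma 10.** *Let $K\ge1$ and $S_0,a_1,\dots,a_R\ge0$, and put $S_k=S_0+a_1+\dots+a_k$. Suppose*
$$
S_{k-1}\le5Kk\,a_k+24K\sum_{j\le k}\sqrt{a_ja_k}\qquad(1\le k\le R).
$$
*Then $S_0\le R^{-1/(65K)}S_R$.*

*Proof.* Use $2\sqrt{a_ja_k}\le a_k\sqrt{k/j}+a_j\sqrt{j/k}$ and $\sum_{j\le k}\sqrt{k/j}\le2k$ to get
$$
\frac{S_{k-1}}k\le29Ka_k+12Kk^{-3/2}\sum_{j\le k}a_j\sqrt j .
$$
Sum over $k\le N$ and use $\sqrt j\sum_{k\ge j}k^{-3/2}\le3$. With $p=1/(65K)$, this gives
$$
S_N\ge S_0+p\sum_{k\le N}\frac{S_{k-1}}k\qquad(N\le R).
$$
By induction, $S_N\ge S_0\prod_{k\le N}(1+p/k)$. Since $1+p/k\ge(1+1/k)^p$, the product is at least $(N+1)^p$. ∎

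## B Convergence analysis of FedSPS

### B.1 FedSPS inequalities

**Lemma 11 (One step).** *Let $\phi\ge0$ be $L$-smooth and $\mu$-strongly convex, with $\mu\ge0$, and let $c\ge1/2$. Put $g=\nabla\phi(x)$ and $\gamma=\min\{\phi(x)/(c\|g\|^2),\gamma_b\}$. Then*
$$
\alpha\le\gamma\le\gamma_b,\qquad\gamma\|g\|^2\le2L\alpha\,\phi(x),\qquad L\alpha\le1. \tag{3}
$$
*For every $u$, the decrease $\delta:=\|x-u\|^2-\|x-\gamma g-u\|^2$ satisfies*
$$
\delta\ge2(1-L\alpha)\gamma\phi(x)-2\gamma_b\phi(u)+\mu\alpha\|x-u\|^2, \tag{4}
$$
$$
\delta\ge\alpha\phi(x)-4\gamma_b\phi(u). \tag{5}
$$

*Proof.* By (1), $\gamma\ge\alpha$ and $\gamma\|g\|^2\le\min\{1/c,2L\gamma_b\}\phi(x)$. This gives (3). Since $\delta=2\gamma\langle g,x-u\rangle-\gamma^2\|g\|^2$, strong convexity and (3) give (4).

For (5), we have $\|g-\nabla\phi(u)\|^2\ge\frac12\|g\|^2-2L\phi(u)$ by (1). Inequality (2) for the points $x,u$ therefore yields
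$$
\delta\ge2\gamma\phi(x)+\gamma\|g\|^2\Big(\frac1{2L}-\gamma\Big)-4\gamma\phi(u).
$$
If $\gamma\le1/(2L)$, the first two terms sum to at least $2\alpha\phi(x)$. Otherwise, $\gamma\|g\|^2\le2\phi(x)$ shows that they sum to at least $\phi(x)/L\ge\alpha\phi(x)$. ∎

**Notation.** Put $h_i=f_i-\ell_i^\star\ge0$ and $h=\frac1n\sum_ih_i$, so that $h=f-f^\star+\sigma_f^2$. Write $\bar{\mathbb E}Y^i=\frac1n\sum_i\mathbb EY^i$.

In round $r$, client $i$ visits $x_{r,0}^i=w_r,\dots,x_{r,\tau}^i$, where the last point is taken before averaging. At step $k$, its sampled loss minus $\ell_i^\star$ is $\phi_{r,k}^i$ and its stepsize is $\gamma^i_{r,k}$. Define
$$
Q_r=\alpha\sum_{k<\tau}\bar{\mathbb E}h_i(x_{r,k}^i),\qquad V_r=\bar{\mathbb E}\|x_{r,\tau}^i-w_{r+1}\|^2,\qquad\Delta_r=Q_r+V_r .
$$
For any point $u$ common to all clients,
$$
\bar{\mathbb E}\|x_{r,\tau}^i-u\|^2=\mathbb E\|w_{r+1}-u\|^2+V_r. \tag{6}
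$$

The coefficients in (5) do not depend on the sample, so we can take conditional expectations. With $u=x^\star$, induction shows that all iterates are square integrable. Now let $u^i$ be square integrable and determined before the sample of step $(r,k_0)$ is drawn. Summing (5) gives
$$
\bar{\mathbb E}\|x_{r,\tau}^i-u^i\|^2\le\bar{\mathbb E}\|x_{r,k_0}^i-u^i\|^2-\alpha\sum_{k=k_0}^{\tau-1}\bar{\mathbb E}h_i(x_{r,k}^i)+4\gamma_b\tau\,\bar{\mathbb E}h_i(u^i). \tag{7}
$$

### B.2 Proof of Theorem 2 and Corollary 3

Apply (6) and (7) with $k_0=0$ and $u^i=x^\star$, and sum over the rounds:
$$
\mathbb E\|w_R-x^\star\|^2+\sum_{r<R}\Delta_r\le D^2+4\gamma_bT\sigma_f^2. \tag{8}
$$
Since $\sum_rQ_r=\alpha T\mathcal L_T$, part (a) follows.

By (4), every local step satisfies
$$
\bar{\mathbb E}\|x_{r,k+1}^i-x^\star\|^2\le(1-\mu\alpha)\,\bar{\mathbb E}\|x_{r,k}^i-x^\star\|^2+2\gamma_b\sigma_f^2 .
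$$
By (6), averaging does not increase this quantity. Unrolling the $T$ steps proves (b).

If $\sigma_f=0$, then $h_i(x^\star)=0$ for every $i$. Applying (4) with the constants of client $i$ gives
$$
\mathbb E\|x_{r,\tau}^i-x^\star\|^2\le(1-\mu_i\alpha_i)^\tau\,\mathbb E\|w_r-x^\star\|^2.
$$
Averaging over $i$ and using (6) proves Corollary 3. ∎

### B.3 Proof of Theorem 4(a)

Let $\bar h=\frac1R\sum_{r<R}\mathbb Eh(w_r)$. By convexity, $\mathbb Ef(\hat w_R)-f^\star\le\bar h-\sigma_f^2$.

**A bound valid for every cap.** We first show that
$$
\bar h\le\Big(\frac2\alpha+4\tau L\Big)\Big(\frac{D^2}T+2\gamma_b\sigma_f^2\Big). \tag{9}
$$
If $L\alpha>1/2$, then $\mathbb Eh(w_r)\le Q_r/\alpha\le2LQ_r$, and (9) follows from (8).

Suppose $L\alpha\le1/2$, and put $q_r^i=\sum_{k<\tau}\gamma_{r,k}^i\phi_{r,k}^i(x_{r,k}^i)$. Summing (4) with $u=x^\star$ gives
$$
\sum_{r<R}\bar{\mathbb E}q_r^i\le D^2+2\gamma_bT\sigma_f^2.
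$$
Let $m=\min\{\tau,\lceil1/(L\alpha)\rceil\}$. For $k<m$, Cauchy–Schwarz and (3) give $\|x_{r,k}^i-w_r\|^2\le2kL\alpha\,q_r^i\le2q_r^i$. Apply (1) to $h_i$ and average over $k<m$:
$$
\mathbb Eh(w_r)\le\frac2m\sum_{k<m}\bar{\mathbb E}h_i(x_{r,k}^i)+2L\,\bar{\mathbb E}q_r^i\le\Big(\frac2{m\alpha}+2L\Big)\bar{\mathbb E}q_r^i .
$$
Since $1/m\le1/\tau+L\alpha$, averaging over $r$ proves (9).

**Large caps.** Put $\vartheta=(c+\tau)L\gamma_b$. If $\vartheta\ge1/4$, the coefficient of $\sigma_f^2$ in (9) is $4K+8\tau L\gamma_b\le4+8\vartheta\le24\vartheta$, as required.

**Small caps.** If $\vartheta<1/4$, all stepsizes equal $\gamma_b=\alpha$. Put $y=\tau L\gamma_b\le\vartheta$. Summing (4) gives
$$
(1-y)\mathcal L_T\le\frac{D^2}{2\alpha T}+\sigma_f^2.
$$
Convexity, Young's inequality and (1) give
$$
\begin{aligned}
h_i(x_{r,k}^i)&\ge h_i(w_r)-\gamma_b\sum_{j<k}\langle\nabla h_i(w_r),\nabla\phi_{r,j}^i(x_{r,j}^i)\rangle\\
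&\ge h_i(w_r)-L\gamma_b\sum_{j<\tau}\big[h_i(w_r)+\phi_{r,j}^i(x_{r,j}^i)\big].
\end{aligned}
$$
Taking expectations and averaging yields $(1+y)\mathcal L_T\ge(1-y)\bar h$. On $[0,1/4]$ we have $(1+y)/(1-y)^2\le1+5y$. Hence $\bar h-\sigma_f^2\le2D^2/(\alpha T)+5\vartheta\sigma_f^2$. ∎

### B.4 Proof of Theorem 4(b)

Write $\|Y^i\|_*=(\bar{\mathbb E}\|Y^i\|^2)^{1/2}$.

**Local comparators.** For $1\le r\le R$, choose a deterministic index $k_r<\tau$ minimizing $\bar{\mathbb E}h_i(x_{r-1,k}^i)$, and put $u_r^i=x_{r-1,k_r}^i$. Then
$$
\gamma_b\tau\,\bar{\mathbb E}h_i(u_r^i)\le KQ_{r-1}. \tag{10}
$$
Applying (7) in round $r-1$, from step $k_r$, gives $\|x_{r-1,\tau}^i-u_r^i\|_*^2\le4KQ_{r-1}$. Therefore
$$
\|w_r-u_r^i\|_*\le2\sqrt{KQ_{r-1}}+\sqrt{V_{r-1}}\le\sqrt{5K\Delta_{r-1}}. \tag{11}
$$
For $r<R$, applying (7) in round $r$ gives $\|x_{r,\tau}^i-u_r^i\|_*^2\le9K\Delta_{r-1}$. Hence
$$
\|x_{r,\tau}^i-w_r\|_*\le(3+\sqrt5)\sqrt{K\Delta_{r-1}}. \tag{12}
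$$

**Distance to an earlier server model.** For $1\le s\le r<R$, expanding the squares shows that
$$
\begin{aligned}
\|x_{r,\tau}^i-w_s\|^2-\|w_r-w_s\|^2={}&\|x_{r,\tau}^i-u_s^i\|^2-\|w_r-u_s^i\|^2\\
&+2\langle x_{r,\tau}^i-w_r,\,u_s^i-w_s\rangle .
\end{aligned}
$$
Apply $\bar{\mathbb E}$. Use (6) on the left, (7) and (10) for the first difference on the right, and (11)–(12) for the inner product. Since $2\sqrt5(3+\sqrt5)<24$,
$$
\mathbb E\|w_{r+1}-w_s\|^2-\mathbb E\|w_r-w_s\|^2+\Delta_r\le4K\Delta_{s-1}+24K\sqrt{\Delta_{r-1}\Delta_{s-1}} .
$$
Summing over $r$ gives, for $1\le s\le R$,
$$
\mathbb E\|w_R-w_s\|^2+\sum_{r=s}^{R-1}\Delta_r\le4K(R-s)\Delta_{s-1}+24K\sum_{r=s}^{R-1}\sqrt{\Delta_{r-1}\Delta_{s-1}}. \tag{13}
$$

**The final loss.** Put $\bar L=L+1/(\tau\gamma_b)$ and $S_0=\mathbb Eh(w_R)/(2\bar L)$. By (1), $\mathbb Eh(w_R)\le2\bar{\mathbb E}h_i(u_s^i)+L\|w_R-u_s^i\|_*^2$. Together with (10) and (11), this gives
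$$
S_0\le5K\Delta_{s-1}+\mathbb E\|w_R-w_s\|^2. \tag{14}
$$
Set $a_k=\Delta_{R-k}$. Inequalities (13) and (14) with $s=R-k+1$ imply the hypothesis of Lemma 10. Thus
$$
S_0\le R^{-1/(65K)}\Big(S_0+\sum_{r<R}\Delta_r\Big).
$$
Smoothness gives $h(w_R)\le\sigma_f^2+\frac L2\|w_R-x^\star\|^2$, so $S_0\le\tau\gamma_b\sigma_f^2+\mathbb E\|w_R-x^\star\|^2$. By (8), the last bracket is at most $D^2+5\gamma_bT\sigma_f^2$. Since $f-f^\star\le h$, the claim follows. ∎

## C Proof of Theorem 5

On a scalar loss $\frac\nu2(x-a)^2$, a FedSPS step moves the fraction $\min\{1/(2c),\nu\gamma_b\}$ of the way to $a$. For $\nu=L$ this fraction is $L\alpha$. In parts (a), (b) and (d), all clients have the same data distribution and $n$ is arbitrary.

**(a)** For the loss $\frac L2x^2$,
$$
\mathcal L_T=\frac{LD^2}{2T}\sum_{t<T}(1-L\alpha)^{2t}\ge\frac{D^2}{4\alpha T}\big(1-e^{-2L\alpha T}\big),
$$
which gives the first inequality.

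For the second, we use two quadratics, as in the bias examples of [9]. Sample $\frac L2x^2$ and $\frac L{2K}(x-1)^2$ with equal probability. Both steps move the fraction $L\alpha$, so $\mathbb Ex_t^i\to1/2$. Since $f_i(x)\ge\frac L4x^2$, we get $\liminf\mathcal L_T\ge L/16$. Also $\sigma_f^2\le f(0)=L/(4K)$.

**(b)** Let $d=\lceil5L/\mu\rceil$, and let $\Pi$ be a uniformly random orthogonal projection of rank $4$ in $\mathbb R^d$. Use the loss
$$
F(x,\Pi)=\frac\mu2\|x\|^2+\frac{L-\mu}2\|\Pi x\|^2.
$$
By homogeneity and orthogonal invariance, $\mathbb E[\gamma g]=\theta x$ for a constant $\theta\ge0$. Since $\langle g,x\rangle=2F$, Cauchy–Schwarz gives $\gamma\langle g,x\rangle\le\|x\|^2/(2c)$, so $\theta\le1$.

The variable $s=\|\Pi x\|^2/\|x\|^2$ has law $\mathrm{Beta}(2,(d-4)/2)$. Thus $\mathbb Es=4/d$ and $\mathbb E[1/s]=d/2-1$. We have $\langle g,x\rangle\le(\mu+Ls)\|x\|^2$ and $\|g\|^2\ge L^2s\|x\|^2$. Using $5L/\mu\le d\le6L/\mu$, we obtain
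$$
\theta\le\min\Big\{\mathbb E\frac{(\mu+Ls)^2}{2cL^2s},\ \gamma_b\,\mathbb E(\mu+Ls)\Big\}\le6\mu\alpha .
$$
Averaging preserves means, so $\mathbb Ew_R=(1-\theta)^Tx_0$. Jensen's inequality gives the first claim.

For the second, replace the loss with probability $1/K$ by $\frac\mu2\|x-v\|^2$, where $\|v\|=1$. Its stepsize is $\gamma_b$, because $K\le L/\mu$. The mean iterate now follows the map
$$
x\mapsto\big(1-(1-1/K)\theta-\mu\alpha\big)x+\mu\alpha v,
$$
whose linear coefficient lies in $[0,1)$. It converges to $tv$ with $t\ge1/7$. The minimizer is $t^\star v$ with $t^\star\le1/K\le1/14$. The limit inferior of the mean squared distance is therefore at least $1/196$, while $\sigma_f^2\le f(0)=\mu/(2K)$.

**(c)** Put $\omega=1-(1-L\alpha)^\tau\le\min\{1,\tau L\alpha\}$. We use two rank-one quadratics, a construction also used for FedAvg in [5]:
$$
f_\pm(x)=\frac L2\big(sx_1\pm\sqrt{1-s^2}\,x_2\big)^2,\qquad s^2=\frac12\min\Big\{1,\frac1{\omega R}\Big\}.
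$$
From $x_0=(D,0)$ we get $w_r=(1-\omega s^2)^rx_0$. Its first coordinate is at least $D/2$ for $r\le R$. Thus $f(\hat w_R)\ge Ls^2D^2/8$, which gives the first claim.

For the second, let $\nu=1/(2(c+\tau)\gamma_b)\le L/20$, $f_1(x)=\frac L2x^2$ and $f_2(x)=\frac\nu2(x-1)^2$. Start at $x^\star=\nu/(L+\nu)\le1/20$. With $b=\tau/(c+\tau)$, in one round the clients move the fractions
$$
\omega_1=\omega\le\min\Big\{1,\frac\tau{2c}\Big\}\le\frac{3b}2,\qquad\omega_2=1-(1-\nu\gamma_b)^\tau\ge1-e^{-b/2}\ge\frac{3b}8
$$
toward their own minimizers. So $w_r$ approaches $\omega_2/(\omega_1+\omega_2)\ge1/5$ geometrically, with ratio $q=1-(\omega_1+\omega_2)/2\in[0,1-3b/16]$.

Since $Rb\ge11$, we have $\frac1R\sum_{r<R}q^r\le1/2$. Hence $\hat w_R-x^\star\ge3/40$ and $f(\hat w_R)-f^\star\ge9L/6400$. Finally, $\sigma_f^2\le f(0)=\nu/4$ gives $(c+\tau)L\gamma_b\sigma_f^2\le L/8$.

**(d)** Use the loss equal to $\frac L2x^2$ for $|x|\le1$ and to $L(|x|-\frac12)$ otherwise. Start at $x_0=L\gamma_b/2\ge1$. The Polyak ratio $(x_0-\frac12)/(cL)$ is at least $\gamma_b$, because $L\gamma_b(1-2c)\ge1$. So the step maps $x_0$ to $-x_0$, and by symmetry back again. ∎

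## D Proof of Theorem 6

**Proof outline and notation.** We prescribe a curve for the server model, together with values and gradients of every client along it. We check that the FedSPS update follows the curve exactly and that the data satisfy (2). Lemma 9 then supplies the losses. Notation introduced here is local to this appendix.

Multiplying the losses by a constant and dividing $\gamma_b$ by the same constant leaves the iterates unchanged. We may therefore take $L=1$, so that $K=2c\gamma_b$.

Fix a smooth function $\psi$ supported in $[0,1]$ with unit $L^2$ norm. In $L^2(\mathbb R)$, put $\psi_s=\psi(\cdot-s)$ and $\varphi_s(y)=(2/\pi)^{1/4}e^{-(y-s)^2}$. Throughout, $u=s-s'$, and
$$
k(u):=\langle\psi_s,\psi_{s'}\rangle,\qquad\chi(u):=\langle\varphi_s,\varphi_{s'}\rangle=e^{-u^2/2}.
$$
The function $k$ is smooth and even, vanishes for $|u|\ge1$, and has $k(0)=1$ and $k''(0)<0$. For $0<p\le1$, define
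$$
V(u)=e^{pu}\big(pk(u)-k'(u)\big).
$$
Then $V(0)=p$ and $V'(0)=p^2+|k''(0)|$. Finally, write $\mathcal RF(u)=F(u)-F(0)-F'(0)u$.

### D.1 Periodic profiles

In the next lemma, $\Gamma$ will be a client's stepsize divided by $\gamma_b$, and $P+B^2$ will be the profile of its loss.

**Lemma 12.** *There is an absolute constant $C_0>1$ such that the following holds for $K\ge C_0$ and $p=C_0/K$. There are $\Lambda,\delta>0$ and smooth, positive, $4$-periodic functions $\Gamma,P,B$ with*
$$
\Gamma<1,\qquad2(P+B^2)=K\Gamma B^2, \tag{15}
$$
*such that the functions*
$$
A(u)=\chi(u)\int_{-2}^2\Gamma(y)\big[e^{-u}P(y-u)+2e^{-u/2}B(y)B(y-u)\big]dy,\qquad N=\Lambda V-A
$$
*satisfy*
$$
0<-N'(0)<N(0),\qquad\mathcal RN(u)\le-\delta u^2\ \ (|u|\le1),\qquad N(u)\le0\ \ (|u|\ge1). \tag{16}
$$

*Proof.* In this proof, implied constants are absolute. Let $\epsilon$ be a sufficiently small absolute constant. Put $C_0=\epsilon^{-4}$ and $a=1/(\epsilon^2K)$, so that $a=\epsilon^2p\le\epsilon^2$.

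Let $G(t)=\frac14(\sqrt{1+t^2}+\epsilon t)$, so that $G\ge1/5$. Set $\Gamma(y)=aG(y/a)$ for $|y|\le3/2$. Extend it smoothly and $4$-periodically with values in $[a/8,3/4]$. Then $K\Gamma\ge1/(8\epsilon^2)>2$.

Fix a smooth even $\rho\ge0$ supported in $[-1,1]$ with $\int\rho^2=1$. Let $Y$ be the $4$-periodic extension of $a^{-1/2}\rho(y/a)$ from $[-2,2]$, and put
$$
P=Y^2,\qquad B=Y\sqrt{2/(K\Gamma-2)}.
$$
These functions satisfy (15). We arrange strict positivity at the end.

For $|u|\le1$, a change of variables gives
$$
A(u)=\chi(u)e^{-u}\,aW(u/a)+\chi(u)e^{-u/2}\,aU(u/a),
$$
where
$$
W(v)=\int G(v+t)\rho(t)^2dt,\qquad U(v)=2\int G(t)b(t)b(t-v)\,dt,\qquad b=\epsilon\rho\sqrt{\frac2{G-2\epsilon^2}}.
$$
We have $W(0)=\Theta(1)$ and $W'(0)=\epsilon/4$. The function $W''$ is positive, continuous and independent of $\epsilon$. Hence $\mathcal RW(v)\ge\delta_1\min\{v^2,|v|\}$ for an absolute $\delta_1>0$.

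The functions $U,U',U''$ are uniformly $O(\epsilon^2)$, so $|\mathcal RU(v)|=O(\epsilon^2)\min\{v^2,|v|\}$. It follows that
$$
A(0)=\Theta(a),\qquad A'(0)=\epsilon/4+O(\epsilon^2).
$$

For a fixed smooth factor $\omega$ and $|u|\le1$,
$$
\mathcal R(\omega F)(u)=\omega(u)\,\mathcal RF(u)+O\big(|F(0)|+|F'(0)|\big)u^2.
$$
Since $\chi(u)e^{-u}\ge e^{-3/2}$ on $[-1,1]$, we obtain
$$
\mathcal RA(u)\ge\big(e^{-3/2}\delta_1-O(\epsilon^2)\big)\min\{u^2/a,|u|\}-O(\epsilon)u^2\ge\delta_2u^2
$$
for an absolute $\delta_2>0$, once $\epsilon$ is small.

Choose $\Lambda=(A'(0)-A(0))/V'(0)=\Theta(\epsilon)$. Then $-N'(0)=A(0)>0$. For small $\epsilon$ we also have
$$
N(0)+N'(0)=\Lambda p-2A(0)=\Theta(a/\epsilon)-O(a)>0
$$
and $\mathcal RN(u)\le(O(\epsilon)-\delta_2)u^2\le-\delta_2u^2/2$.

Finally, replace $Y$ by $Y+\epsilon'$, keeping $\Lambda$ fixed. This makes $P$ and $B$ positive and preserves (15). As $\epsilon'\downarrow0$, the change in $N$ tends to zero in $C^2[-1,1]$. So the first two conditions of (16) persist for small $\epsilon'$, with $\delta=\delta_2/4$. The third holds because $A\ge0$ and $V=0$ for $|u|\ge1$. ∎

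### D.2 The curve and the paired clients

We will choose a large integer $m$, then a small $\eta>0$, and then a very negative $\bar s$. None of them depends on $R$. There are $n=2m+1$ clients, labelled $0$ and $(j,\pm)$ for $1\le j\le m$.

Let $\Gamma_j(s)=\Gamma(s-4j/m)$, and define $P_j$ and $B_j$ by the same shift. We work in the Hilbert space $L^2(\mathbb R)^{2m+1}\oplus\mathbb R\mathbf e$, where $\mathbf e$ is a unit vector. The curve, which is orthogonal to $\mathbf e$, is
$$
z(s)=e^{-ps}\Big(\psi_s,\ \big(\eta P_j(s)\varphi_s\big)_{j\le m},\ \big(\eta B_j(s)\varphi_s\big)_{j\le m}\Big).
$$

**Conventions.** Data are indexed by $I=(-\infty,\bar s]\cup\{\star\}$. The index $\star$ represents the minimizer, and all points, values and gradients are zero there. Define
$$
M(s,s')=e^{\max\{s,s'\}}\min\{1,u^2\},\qquad M(s,\star)=M(\star,s)=e^s .
$$
Call a curve $X$ *negligible* if $\|X(s)\|+\|X'(s)\|=O(e^s)$ as $s\to-\infty$. With $X(\star)=0$, such a curve satisfies
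$$
\|X(s)-X(s')\|^2=O(e^{\bar s})\,M(s,s')\qquad(s,s'\in I,\ s\ne s'), \tag{17}
$$
where the implied constant is independent of $\bar s$.

**Values and gradients.** Put $\pi_q(s)=e^{qs+q^2/2}\varphi_{s+q}$. Then $\langle\pi_q(s),\varphi_{s'}\rangle=e^{qs'}\chi(u)$. Define
$$
\beta_j(s)=e^{s/2}B_j(s),\qquad H_j(s)=e^sP_j(s)+\beta_j(s)^2.
$$
Let $v_j(s)$ have entry $\eta^{-1}\pi_{1+p}(s)$ in the block of $P_j$, entry $2\eta^{-1}\beta_j(s)\pi_{1/2+p}(s)$ in the block of $B_j$, and zero elsewhere. Then $v_j$ is negligible, and
$$
\langle v_j(s),z(s')\rangle=\chi(u)\big[e^{s'}P_j(s')+2\beta_j(s)\beta_j(s')\big]. \tag{18}
$$
At $z(s)$, client $(j,\pm)$ is assigned the value $H_j(s)$ and the gradient
$$
g_j^\pm(s)=v_j(s)\pm\sqrt{\beta_j(s)^2-\|v_j(s)\|^2}\;\mathbf e .
$$
Since $\beta_j(s)=\Theta(e^{s/2})$, the square root is defined when $\bar s$ is sufficiently negative. Moreover, $g_j^\pm=\pm\beta_j\mathbf e+X$ for a negligible curve $X$.

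**Stepsizes.** We have $\|g_j^\pm\|=\beta_j$. By (15), the Polyak ratio is
$$
\frac{H_j(s)}{c\,\beta_j(s)^2}=\frac{K\Gamma_j(s)}{2c}=\gamma_b\Gamma_j(s)<\gamma_b. \tag{19}
$$

**Verification of (2).** Write $\beta=\beta_j(s)$, $\tilde\beta=\beta_j(s')$ and $\chi=\chi(u)$, with $\chi=0$ if either index is $\star$. By (18),
$$
H_j(s')-H_j(s)-\langle g_j^\pm(s),z(s')-z(s)\rangle=(1-\chi)e^{s'}P_j(s')+\big[\beta^2+\tilde\beta^2-2\chi\beta\tilde\beta\big],
$$
where the first term on the right is zero if $s'=\star$. The bracket is at least $(\beta-\tilde\beta)^2$, and also at least $(1-\chi)(\beta^2+\tilde\beta^2)$. Since $1-\chi(u)\ge\frac13\min\{1,u^2\}$, the right side is at least
$$
\tfrac34(\beta-\tilde\beta)^2+\tfrac1{12}(\min B^2)\,M(s,s').
$$
On the other hand, Young's inequality and (17) give
$$
\tfrac12\|g_j^\pm(s)-g_j^\pm(s')\|^2\le\tfrac34(\beta-\tilde\beta)^2+O(e^{\bar s})M(s,s').
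$$
Thus (2) holds on $I$ when $\bar s$ is sufficiently negative.

### D.3 The remaining client

Put $\varsigma=m\gamma_b/(2n)$ and $\lambda(s)=\varsigma\Lambda e^{(1+2p)s}$. Define
$$
v_0(s)=\frac{z(s)-z(s+\lambda(s))}\varsigma-\frac4m\sum_{j=1}^m\Gamma_j(s)v_j(s),\qquad H_0(s)=\int_{-\infty}^s\langle v_0(t),z'(t)\rangle\,dt. \tag{20}
$$
The estimate (21) below shows that the integral converges. Every derivative of $z$ is $O(e^{-ps})$, so $v_0$ is negligible. At $z(s)$, client $0$ is assigned the value $\frac m2H_0(s)$ and the gradient $\frac m2v_0(s)$.

**Approximation.** Write
$$
\langle v_0(s),z(s')\rangle=e^sN(u)+\mathcal E(s,s').
$$
We claim that for any $\varepsilon>0$, we can choose $m$, then $\eta$, then $\bar s$, so that
$$
|\partial_1^{\,l_1}\partial_2^{\,l_2}\mathcal E(s,s')|\le\varepsilon e^s\qquad(l_1+l_2\le2,\ \ s,s'\le\bar s). \tag{21}
$$
There are three sources of error. Each estimate below also holds for partial derivatives of order at most two.

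1. By (18), $e^{-s}\frac4m\sum_j\Gamma_j(s)\langle v_j(s),z(s')\rangle$ is a Riemann sum for $A(u)$. The profiles are smooth and periodic, and $\chi(u)e^{-u}$ and $\chi(u)e^{-u/2}$ have bounded derivatives. The error is therefore $O(1/m)$ uniformly, with a constant depending only on $K$.

2. The Gram kernel of the curve is
$$
Z(s,s'):=\langle z(s),z(s')\rangle=e^{-2ps}e^{pu}\Big[k(u)+\eta^2\chi(u)\sum_j\big(P_j(s)P_j(s')+B_j(s)B_j(s')\big)\Big].
$$
Hence $-\frac{\lambda(s)}\varsigma\,\partial_1Z(s,s')=e^s[\Lambda V(u)+O(\eta^2)]$, with a constant depending only on $K$ and $m$.

3. Every partial derivative of $Z$ is $O(e^{-2ps})$, uniformly in $s'$, and every derivative of $\lambda$ is $O(\lambda)$. Taylor's formula gives
$$
Z(s+\lambda,s')-Z(s,s')-\lambda\,\partial_1Z(s,s')=\lambda^2\int_0^1(1-t)\,\partial_1^2Z(s+t\lambda,s')\,dt=O(e^{2s}).
$$

The three errors are made small by the choices of $m$, $\eta$ and $\bar s$, respectively. This proves (21).

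**Verification of (2).** Put $\nu=-N'(0)>0$. Then
$$
H_0(s)=\nu e^s+\int_{-\infty}^s\partial_2\mathcal E(t,t)\,dt.
$$
Let $\mathcal G(s,s')=H_0(s')-H_0(s)-\langle v_0(s),z(s')-z(s)\rangle$. For real $s,s'$,
$$
\mathcal G(s,s')=\Big[\nu(e^{s'}-e^s)+e^s\big(N(0)-N(u)\big)\Big]+\int_s^{s'}\big[\partial_2\mathcal E(t,t)-\partial_2\mathcal E(s,t)\big]dt .
$$
We apply (16) and (21) in three cases.

- If $|u|\le1$, the first bracket equals $e^s[\nu(e^{-u}-1+u)-\mathcal RN(u)]$, which is at least $(\delta/e)M(s,s')$. The bound on $\partial_1\partial_2\mathcal E$ shows that the integral has absolute value at most $\varepsilon M(s,s')$.
- If $|u|\ge1$, the first bracket is at least $\nu e^{s'}+(N(0)-\nu)e^s$. The integral equals $\int_s^{s'}\partial_2\mathcal E(t,t)\,dt-\mathcal E(s,s')+\mathcal E(s,s)$, so its absolute value is at most $3\varepsilon M(s,s')$.
- At the minimizer, $\mathcal G(\star,s)\ge(\nu-\varepsilon)e^s$ and $\mathcal G(s,\star)\ge(N(0)-\nu-2\varepsilon)e^s$.

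Take $\varepsilon=\frac14\min\{\delta/e,\ \nu,\ N(0)-\nu\}$. This number depends only on $K$, and hence so does $m$. In all three cases, $\mathcal G\ge\varepsilon M$.

By (17), $\frac12\|\frac m2v_0(s)-\frac m2v_0(s')\|^2=O(e^{\bar s})M(s,s')$. So the data of client $0$ satisfy (2) when $\bar s$ is sufficiently negative.

**Stepsize.** We have $H_0(s)\ge\varepsilon e^s$ and $\|v_0(s)\|^2=O(e^{2s})$. After decreasing $\bar s$ once more, the Polyak ratio of client $0$ exceeds $\gamma_b$ for all $s\le\bar s$. Its stepsize is then $\gamma_b$.

### D.4 The instance

The map $s\mapsto s+\lambda(s)$ is an increasing bijection of $\mathbb R$. Given $R$, set $s_R=\bar s$ and define $s_{R-1},\dots,s_0$ by $s_{r+1}=s_r+\lambda(s_r)$.

Restrict the data to the indices $s_0,\dots,s_R,\star$. Their points and gradients span a finite-dimensional space. On this space, Lemma 9 gives a convex $1$-smooth loss for each client. Every loss has value and gradient zero at the origin. Hence $x^\star=0$ is a common minimizer, $\ell_i^\star=0$ is an exact lower bound, and $\sigma_f=0$.

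Start at $w_0=z(s_0)$, and suppose $w_r=z(s_r)$. The $\mathbf e$-components of each pair of clients cancel. By (19) and (20),
$$
w_{r+1}=z(s_r)-\frac{\gamma_b}n\Big[\frac m2v_0(s_r)+2\sum_{j=1}^m\Gamma_j(s_r)v_j(s_r)\Big]=z(s_{r+1}).
$$
Therefore $w_R=z(\bar s)$, and
$$
f(w_R)-f^\star\ge H_1(\bar s)/n>0.
$$
This lower bound does not depend on $R$.

It remains to bound $D$. Put $y_r=e^{-(1+2p)s_r}\ge1$. Then
$$
y_r-y_{r+1}=y_r\big(1-e^{-(1+2p)\lambda(s_r)}\big)\le(1+2p)\varsigma\Lambda,
$$
so $y_0=O(R)$. It follows that
$$
0<D^2=\|z(s_0)\|^2=O(e^{-2ps_0})=O(y_0^{2p})=O(R^{2p}),
$$
with constants depending only on $c$ and $K$. Thus $f(w_R)-f^\star\ge\kappa D^2R^{-2C_0/K}$ for some $\kappa=\kappa(c,K)>0$. This proves Theorem 6 with $C=2C_0$. ∎
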